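# Matching maximum likelihood without normalizing constants: optimal dimension-free regret for misspecified unnormalized models

Claude

*Autonomous unpublished manuscript*

## Abstract

When an unnormalized model is misspecified, finding its best-fitting member is intractable in high dimension. We show that the log-likelihood of that member can nevertheless be matched, up to a dimension-free additive term, by another unnormalized density that is fitted and evaluated in polynomial time. The estimator combines (1) a conditional-likelihood pilot and (2) an explicit penalty that removes spurious modes without locating them. Suppose that the Hessians of the log densities are bounded above by $L$, and that the data satisfy Talagrand's transport inequality with constant $\sigma^2$. The excess Kullback–Leibler divergence is then $O(L\sigma^2k)$ for a $k$-parameter exponential family, and $O(L\sigma^2\log M)$ for a list of $M$ models. The model need not mix, and the misspecification may be arbitrarily large. Both bounds are optimal among estimators that make at most $\exp(cL\sigma^2)$ evaluations of the model. In contrast, an estimator that returns a member of the model after subexponentially many evaluations can lose order $d$ in dimension $d$. A parallel upper bound holds for discrete Markov random fields.

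## 1 Introduction

Markov random fields, Boltzmann machines and products of experts specify a density $p_\theta$ only up to an intractable constant $Z(\theta)$. Such a model rarely contains the true distribution. The natural target is then the member with the largest expected log-likelihood, that is, the Kullback–Leibler (KL) projection. Maximum likelihood estimation (MLE) converges to this member but requires $Z(\theta)$. We call the shortfall in expected log-likelihood from this member the *regret*.

Existing methods fall into two groups. The first includes pseudo-likelihood (Besag, 1975), contrastive divergence (Hinton, 2002) and score matching (Hyvärinen, 2005). These scale to high dimension, but under misspecification they converge to other projections. Comparisons with MLE, such as those of Koehler et al. (2023) and Glaser et al. (2024), assume a correct model and a mixing condition on it. The guarantee of Abbeel et al. (2006) for factor graphs deteriorates with the misspecification.

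The second group approximates $Z(\theta)$. Uehara et al. (2019) do so without sampling, by weighting the observations with a nonparametric density estimate. Their KL estimator has the asymptotics of MLE even under misspecification, but it needs a fixed dimension and smoothness growing with that dimension. In high dimension, computing the KL projection is hard (Bresler et al., 2014; Montanari, 2015). This leaves a basic question: how much likelihood must a tractable method lose when the model is wrong?

We answer this question up to a constant factor. The key is to let the output be an unnormalized density outside the model. Our *envelope estimator* has a normalizing constant that is never computed, but is provably small enough to compete with every member of the model. Its regret depends on the curvature bound $L$, the concentration constant $\sigma^2$ of the data, and the size of the model. It depends neither on the dimension nor on the amount of misspecification. Table 1 summarizes the results. To our knowledge, this is the first polynomial-time KL oracle inequality with leading constant one and a dimension-free remainder for general multimodal unnormalized models.

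**Table 1.** Worst-case regret for a $k$-parameter family on $\mathbb R^d$. For a list of $M$ models, replace $k$ by $\log M$.

| Estimator | Evaluations | Regret |
|---|---|---|
| Any rule returning a member of the model | $e^{o(d)}$ | $\Omega(d)$, even if $k=1$ and $L\sigma^2=O(1)$ |
| Envelope estimator | polynomial | $O(L\sigma^2k)$ |
| Any estimator | at most $e^{cL\sigma^2}$ | $\Omega(L\sigma^2k)$ |

Several earlier ideas are close to ours. KL aggregation (Yang, 2000; Butucea et al., 2017; Compton et al., 2026) also leaves the model, but uses normalized densities. Microcanonical models (Bruna and Mallat, 2018) confine a density to the region where its statistics resemble those of the data. Section 5.1 shows that the direct version of this idea within our framework loses order $\sqrt d$. Hanneke et al. (2018) separate proper from improper generative learning by filtering out bad regions, using an oracle that identifies invalid points. Dombowsky et al. (2026) use local resampling to build e-values for testing unnormalized models, which is similar in spirit to our Lemma 1.

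## 2 Preliminaries

Let $\mu$ be Lebesgue measure on $\mathbb R^d$ or counting measure on a finite product space. We observe i.i.d. samples $X_1,\dots,X_n$ from $P$, and write $\mathrm E_*$ for expectation under $P$. The model is
$$\log p_\theta(x)=u(x)+\theta^\top T(x),\qquad \theta\in\Theta,$$
where $\Theta\subset\mathbb R^k$ is compact and convex. We assume that $u$ and $T$ are finite and $P$-integrable, and that $Z(\theta)=\int p_\theta\,d\mu<\infty$.

### 2.1 Regret

For an unnormalized density $q$ and a comparison set $\mathcal C\subset\Theta$, define
$$\mathcal R(q)=-\mathrm E_*\log q(X)+\log\int q\,d\mu,\qquad \mathrm{Reg}(q)=\mathcal R(q)-\inf_{\theta\in\mathcal C}\mathcal R(p_\theta).$$
If $P$ has a density with finite entropy, $\mathrm{Reg}(q)$ is the excess KL divergence from $P$ of the normalized version of $q$. We treat two cases, and assign each a complexity $\kappa$:

- the whole family, $\mathcal C=\Theta$, with $\kappa=5k$;
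- a set $\mathcal C$ of $M$ points, with $\kappa=\log(M+1)$.

The second case covers any list $p_1,\dots,p_M$ of unnormalized models. Take $u=0$ and $T=(\log p_j)_{j\le M}$, let $\Theta$ be the simplex, and let $\mathcal C$ be its vertices. Hölder's inequality gives $Z(\theta)<\infty$.

### 2.2 Conditional likelihood

Let $K(y|x)$ be a channel that corrupts $x$, and write $dy$ for its reference measure. Define the local normalizing constant, the conditional model and the averaged log normalizer by
$$Z(\theta;y)=\int p_\theta(x)K(y|x)\,d\mu(x),\qquad p_\theta(x|y)=\frac{p_\theta(x)K(y|x)}{Z(\theta;y)},$$
$$F(\theta;x)=\int K(y|x)\log Z(\theta;y)\,dy .$$
For the channels used below, $F$ is finite and $P$-integrable. It is convex in $\theta$. The negative conditional log-likelihood is, up to a constant,
$$\ell(\theta)=\mathrm E_*\{F(\theta;X)-\log p_\theta(X)\}.$$
Erasing coordinates gives pseudo-likelihood. Adding Gaussian noise gives recovery likelihood (Bengio et al., 2013; Gao et al., 2021).

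The loss $\ell$ can be minimized by one pass of contrastive divergence. Start from any $\theta_1\in\Theta$. Draw $Y_i\sim K(\cdot|X_i)$ and $X_i'\sim p_{\theta_i}(\cdot|Y_i)$, and set
$$\theta_{i+1}=\mathrm{Proj}_\Theta\big[\theta_i-\lambda\{T(X_i')-T(X_i)\}\big],\qquad \hat\theta=\frac1n\sum_{i=1}^n\theta_i,\qquad \bar T=\frac1n\sum_{i=1}^nT(X_i).\tag{1}$$
We call $(\hat\theta,\bar T)$ the *pilot*, and measure its error by
$$\varepsilon=\ell(\hat\theta)-\inf_\Theta\ell+\sup_{\theta\in\Theta}\big|(\theta-\hat\theta)^\top(\bar T-\mathrm E_*T)\big| .$$
Even when $\varepsilon=0$, the regret of $p_{\hat\theta}$ can be of order $d$.

## 3 Estimation with a lower envelope

MLE minimizes
$$e^{-\theta^\top\bar T}Z(\theta)=\int e^{-\theta^\top\bar T}Z(\theta;y)\,dy .$$
The integral is intractable, but the integrand is not. We therefore move the minimum inside the integral. Define
$$G(\theta;x)=F(\theta;x)-F(\hat\theta;x)-(\theta-\hat\theta)^\top\bar T,\qquad V(x)=-\inf_{\theta\in\mathcal C\cup\{\hat\theta\}}G(\theta;x).$$
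Then $0\le V(x)<\infty$, because a finite convex function on $\Theta$ is bounded below. The number $V(x)$ is the largest gain in log-likelihood over the pilot that would appear if ratios of normalizing constants were computed only near $x$.

For a threshold $A\ge0$, the **envelope estimator** is
$$\hat q_A(x)=p_{\hat\theta}(x)\exp\big[-\{V(x)-A\}_+\big].\tag{2}$$
The default is $A=0$. A positive threshold leaves the pilot unchanged on most of the data.

The next lemma controls the mass of $\hat q_A$ over the whole space, including modes that no efficient search can find.

**Lemma 1.** *For every pilot and every $\theta\in\mathcal C$,*
$$\int\hat q_A\,d\mu\le Z(\theta)\exp\{A-(\theta-\hat\theta)^\top\bar T\}.$$
*Consequently, $\mathrm{Reg}(\hat q_A)\le \mathrm E_*\max\{V(X),A\}+\varepsilon$.*

It remains to show that the penalty is small on the data.

## 4 Theoretical investigation of the envelope estimator

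We first bound the penalty under a general condition, and verify that condition in continuous and discrete spaces. We then discuss computation and optimality. All proofs are in the Appendix.

### 4.1 A general oracle inequality

**Condition $(\mathrm H_{\tau,\beta})$.** Let $\tau>0$ and $\beta\ge0$. For all $\theta_0,\theta\in\Theta$, the functions $f=F(\theta;\cdot)-F(\theta_0;\cdot)$ and $\bar f=F\{(\theta+\theta_0)/2;\cdot\}-F(\theta_0;\cdot)$ satisfy
$$\tau\log\mathrm E_*e^{-f/\tau}\le-2\mathrm E_*\bar f+\beta,\qquad \tau\log\mathrm E_*e^{2\bar f/\tau}\le\mathrm E_*f+\beta .$$

The condition says that the convexity gap $\mathrm E_*(f-2\bar f)$ pays for the fluctuations of $f$ and $\bar f$. This use of curvature follows the offset analysis of aggregation (Audibert, 2007; Liang et al., 2015).

**Theorem 1 (Oracle inequality).** *Assume $(\mathrm H_{\tau,\beta})$. Fix any pilot, and let $A_0=\tau\kappa+4\varepsilon+3\beta$. Then $\mathrm E_*\exp\{(V-A_0)/(3\tau)\}\le1$, and the following hold.*

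*(i) $\mathrm{Reg}(\hat q_0)\le\tau\kappa+3\beta+5\varepsilon$.*

*(ii) If $0<\delta<1$ and $A\ge A_0+3\tau\log(1/\delta)$, then*
$$\mathrm{Reg}(\hat q_A)\le A+\varepsilon+3\tau\delta,\qquad P\{\hat q_A(X)\ne p_{\hat\theta}(X)\}\le\delta,\qquad \mathcal R(\hat q_A)\le\mathcal R(p_{\hat\theta})+3\tau\delta .$$

By part (ii), all but a dimension-free part of the pilot's regret can be removed by lowering its density on a set that the data almost never visit. The correction also does almost no harm. Taking $\delta=n^{-2}$ preserves a parametric KL rate of the pilot under a correct model, and adds only $O(\tau\log n)$ to the worst-case regret.

### 4.2 Continuous sample space

Let $W_2$ denote the quadratic Wasserstein distance, and let $L,\sigma>0$ and $\rho\ge0$.

**Assumption 1.** For every $\theta\in\Theta$, the function $\log p_\theta(x)-L\|x\|^2/2$ is concave on $\mathbb R^d$.

**Assumption 2.** $P$ has a finite second moment, and $W_2^2(Q,P)\le2\sigma^2\mathrm{KL}(Q\|P)+\rho^2$ for all $Q$.

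Assumption 1 permits exponentially many modes separated by arbitrarily high barriers. For a list, it only has to be checked for the $M$ members.

With $\rho=0$, Assumption 2 is Talagrand's inequality, which we denote by $\mathrm T_2(\sigma^2)$. We use the following standard facts (Gozlan and Léonard, 2010):

- It holds for $\sigma^{-2}$-strongly log-concave laws, and more generally under a log-Sobolev inequality.
- Products preserve it with the same constant.
- An $l$-Lipschitz map multiplies $\sigma^2$ by at most $l^2$.

The term $\rho$ admits separated clusters. A mixture of $\mathrm T_2(\sigma_0^2)$ laws at mutual $W_2$ distance at most $r$ satisfies Assumption 2 with $\sigma^2=2\sigma_0^2$ and $\rho^2=2r^2$, by the chain rule and the triangle inequality. No assumption relates $P$ to the model.

**Theorem 2 (Regret in continuous space).** *Under Assumptions 1 and 2, the channel $K(\cdot|x)=\mathcal N\{x,I/(2L)\}$ satisfies $(\mathrm H_{\tau,\beta})$ with $\tau=8L\sigma^2$ and $\beta=4L\rho^2$. In particular,*
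$$\mathcal R(\hat q_0)\le\inf_{\theta\in\mathcal C}\mathcal R(p_\theta)+8L\sigma^2\kappa+12L\rho^2+5\varepsilon .$$

The dimension drops out because of the inequality
$$f(x)\ge2\bar f(x')-4L\|x-x'\|^2\qquad\text{for all }x,x',\tag{3}$$
which is a Harnack inequality of the type introduced by Wang (1997). If $\theta$ looks much better than the pilot at $x$, then half a step towards $\theta$ looks better on a large ball around $x$. The pilot is optimal on average, so concentration makes such points rare.

### 4.3 Discrete sample space

Consider $d$ variables with a finite alphabet, on a known graph of maximum degree $\chi-1$. Let $N(i)$ be the neighbours of vertex $i$. Let $\delta_i\varphi$ be the largest change in a function $\varphi$ caused by changing $x_i$ alone.

**Assumption 3.**

- (a) Each $p_\theta$ is Markov on the graph, and $p_\theta(x_i|x_{N(i)})\ge\eta>0$.
- (b) Under $P$, each configuration of each $X_{N(i)}$ has probability at least $\eta$.
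- (c) Every $\varphi$ satisfies $\log\mathrm E_*e^{\varphi-\mathrm E_*\varphi}\le(\sigma^2/2)\sum_i(\delta_i\varphi)^2$.

Condition (c) holds with a dimension-free constant for product laws and under Dobrushin-type conditions (Külske, 2003). It concerns only the data. The model may be at any fixed temperature.

Colour the graph properly with $\chi$ colours. Let the channel choose a colour uniformly, report it, and erase the variables of that colour. Then
$$F(\theta;x)=\log p_\theta(x)-\frac1\chi\sum_{i=1}^d\log p_\theta(x_i|x_{N(i)})-\log\chi .\tag{4}$$
Thus $\ell$ is the pseudo-likelihood loss, up to scaling and a constant. The penalty $V(x)$ is given by an explicit convex program, or by a maximum of $M+1$ numbers. No sampling is needed.

**Theorem 3 (Regret in discrete space).** *Under Assumption 3, $(\mathrm H_{\tau,0})$ holds with $\tau=128\chi\sigma^2/\eta^2$. In particular, $\mathrm{Reg}(\hat q_0)\le128\chi\sigma^2\kappa/\eta^2+5\varepsilon$.*

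### 4.4 Sample size and computation

Let $R$ be the diameter of $\Theta$. Let $B^2$ bound both $\mathrm E_*\|T-\mathrm E_*T\|^2$ and $\sup_\theta\mathrm E\|T(X')-T(X)\|^2$, where $X\sim P$, $Y\sim K(\cdot|X)$ and $X'\sim p_\theta(\cdot|Y)$. We count a projection onto $\Theta$, or an evaluation of $u$, $T$ and their gradients, as one operation.

**Theorem 4 (Polynomial cost).**

*(i) The pilot (1) with $\lambda=R/(B\sqrt n)$ satisfies $\mathrm E\,\varepsilon\le2RB/\sqrt n$.*

*(ii) In the setting of Theorem 2, let $\Lambda$ bound $L$, $1/L$, $\max_\Theta\|\theta\|$ and $\mathrm E_*\|X\|^4$. Let it also bound the Lipschitz constants of $\nabla u$ and $\nabla T_j$ and their norms at the origin. Then $R$ and $B$ are polynomial in $(d,k,\Lambda)$. The pilot can be simulated to total variation error $\delta$, and $\log\hat q_A(x)$ can be computed to accuracy $\alpha$ with probability $1-\delta$. Both take time polynomial in $d$, $k$, $n$, $\Lambda$, $\|x\|$, $\|\bar T-T(0)\|$, $1/\alpha$ and $1/\delta$, and in $M$ for a list.*

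Hence, when $\rho=0$, polynomially many samples give regret $O(L\sigma^2\kappa)$ with any fixed confidence. Every distribution sampled by the algorithm is strongly log-concave.

### 4.5 Optimality

A *query* returns the values and all derivatives of $u$ and $T$ at one point. An *$N$-query estimator* is a randomized algorithm that uses at most $N$ samples and $N$ queries, and outputs an evaluator. The evaluator is a randomized algorithm that may make $N$ further queries on each input.

We say that the evaluator *computes* $q$ if, at every $x$ in the support of $P$, it returns $\log q(x)$ within $\pm1$ with probability at least $9/10$. Running time and memory are unrestricted. This class includes the envelope estimator.

**Theorem 5 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $L\sigma^2\ge C$, and let $1\le k,N\le\exp(cL\sigma^2)$. There is a dimension $d\le L\sigma^2k$ such that, for every $N$-query estimator, there exist*

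- *a smooth model on $\mathbb R^d$ with $\Theta=[0,1]^k$ and $\|\nabla_x^2\log p_\theta\|_{\mathrm{op}}\le L$, and*
- *a distribution $P$ satisfying $\mathrm T_2(\sigma^2)$,*

*for which, with probability at least $1/4$, every $q$ computed by the evaluator satisfies*
$$\mathcal R(q)-\min_{\theta\in\{0,1\}^k}\mathcal R(p_\theta)\ge cL\sigma^2k .$$

The theorem applies both to $\mathcal C=\Theta$ and to a list of $M=2^k$ models. The hard instances satisfy Theorem 4(ii) with $\Lambda$ polynomial in $d$, after rescaling so that $L=1$. On such instances, the optimal regret is therefore of order $L\sigma^2\kappa$ for every budget from a fixed polynomial up to $\exp(cL\sigma^2)$. This range is nonempty once $L\sigma^2$ exceeds a constant multiple of $\log(k+1)$, or of $\log M$ for a list.

We also record that it is necessary to leave the model. The arguments are standard: a hidden mode, as in Ge et al. (2018), and a reduction from Max-Cut.

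**Proposition 1 (Estimators inside the model).**

*(i) Let $P=\mathcal N(0,I_d)$ and $\Theta=[0,1]$, and let $L$ be a sufficiently large absolute constant. For any rule that makes $N$ queries and returns some $p_\theta$, there is a model satisfying Assumption 1 on which the regret is at least $4d/9-1$ with probability at least $1/2-Ne^{-d/8}$.*

*(ii) Let $P$ be uniform on $\{\pm1\}^d$. Given two Ising models on a cubic graph with bounded parameters, it is NP-hard to select one with regret at most $d$.*

In both cases the envelope estimator has regret $O(1)$.

## 5 Examples

### 5.1 The role of the channel

Let $p_\theta(x)=e^{-\theta\|x\|^2/2}$ with $\Theta=[1/2,3/2]$, let $P=\mathcal N(0,I_d)$, and take the exact pilot. Without corruption, $F(\theta;x)=\log p_\theta(x)$ and $V(x)=|\|x\|^2-d|/4$. This penalty is a soft microcanonical constraint. Its regret is $\mathrm E_*V+\log\mathrm E_*e^{-V}$, which has order $\sqrt d$, because $\mathrm E_*V\asymp\sqrt d$ and $\mathrm E_*e^{-V}\asymp d^{-1/2}$. With the channel of Theorem 2 and $L=1$, the regret is at most $40$ in every dimension.

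### 5.2 Restricted Boltzmann machines

Consider $M$ trained Gaussian–Bernoulli machines,
$$\log p_j(x)=-\|x\|^2/2+\sum_l\log\cosh\{(W_jx+c_j)_l\}.$$
Assumption 1 holds with $L=\max_j\|W_j\|_{\mathrm{op}}^2$. Choosing among them by held-out likelihood requires ratios of their partition functions. For $\mathrm T_2(\sigma^2)$ data, the envelope estimator comes within $8L\sigma^2\log(M+1)+5\varepsilon$ of the best machine, whatever the numbers of visible and hidden units.

A nonlinear family indexed by the unit ball of $\mathbb R^k$ reduces to a list. If its risk is $l$-Lipschitz in the parameter, a net of $(1+2l)^k$ members contains one within $1$ of the best. If all members satisfy Assumption 1, the regret is $O\{L\sigma^2k\log(2+l)\}+1+5\varepsilon$. The cost is polynomial for fixed $k$.

### 5.3 Predicting several observations

Let $\rho=0$, and apply Theorem 2 to $P^{\otimes m}$ and $p_\theta^{\otimes m}$. The constants $L$, $\sigma^2$ and $\kappa$ do not change, and $\varepsilon$ becomes $m\varepsilon$. The resulting joint density for $m$ future observations has regret at most $8L\sigma^2\kappa/m+5\varepsilon$ per observation. This tends to zero as $m,n\to\infty$.

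## 6 Conclusion

Under a curvature bound on the model and a transport inequality for the data, the worst-case price of avoiding normalizing constants is of order $L\sigma^2k$, or $L\sigma^2\log M$ for a list. A conditional-likelihood fit with an explicit penalty attains it.

The bound is useful when this quantity is small compared with the dimension. The output is an unnormalized density, and we do not provide a sampler for it; learning to sample can be hard even when the model is known (Risteski and Vuong, 2026). Our lower bound concerns black-box continuous models with large $L\sigma^2$. Whether polynomial-time regret for a single observation can vanish when $L\sigma^2$ is bounded, or in the setting of Theorem 3, remains open.

## Appendix A Proofs of the upper bounds

**Proof of Lemma 1.** For $\theta\in\mathcal C$, we have $-(V-A)_+\le G(\theta;x)+A$. Jensen's inequality gives
$$\int p_{\hat\theta}(x)e^{F(\theta;x)-F(\hat\theta;x)}d\mu(x)\le\iint p_{\hat\theta}(x)K(y|x)\frac{Z(\theta;y)}{Z(\hat\theta;y)}\,dy\,d\mu(x)=\int Z(\theta;y)\,dy=Z(\theta).$$
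This proves the first claim. Substituting it into the definition of $\mathcal R$ yields
$$\mathcal R(\hat q_A)-\mathcal R(p_\theta)\le\mathrm E_*(V-A)_++A+(\theta-\hat\theta)^\top(\mathrm E_*T-\bar T).$$
The last term is at most $\varepsilon$. ∎

**Proof of Theorem 1.** Translate the parameter so that $\hat\theta=0$, and suppress $x$. Define
$$\gamma(\theta)=\mathrm E_*G(\theta)+\varepsilon=\ell(\theta)-\ell(0)+\theta^\top(\mathrm E_*T-\bar T)+\varepsilon\ge0 .$$
Condition $(\mathrm H_{\tau,\beta})$ is unchanged when a deterministic linear function of $\theta$ is added to $F$. Hence
$$\mathrm E_*e^{-G(\theta)/\tau}\le e^{\{2\varepsilon+\beta-2\gamma(\theta/2)\}/\tau},\qquad \mathrm E_*e^{2G(\theta/2)/\tau}\le e^{\{\gamma(\theta)+\beta\}/\tau}.\tag{5}$$

*Finite $\mathcal C$.* Summing the first bound over $\mathcal C\cup\{0\}$ gives
$$\mathrm E_*e^{V/\tau}\le(M+1)e^{(2\varepsilon+\beta)/\tau}\le e^{A_0/\tau}.$$

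*The case $\mathcal C=\Theta$.* We compare integrals over $\Theta$ and a shrunken copy of it, as in Blum and Kalai (1999). We may assume that $\Theta$ has nonempty interior, since restricting to its span only decreases $k$. Put
$$v=\int_\Theta e^{-\gamma(\theta)/\tau}d\theta,\qquad \pi(d\theta)=v^{-1}e^{-\gamma(\theta)/\tau}d\theta,$$
$$I=\int_\Theta e^{-G(\theta)/\tau}d\theta,\qquad J=\int_\Theta e^{\{2G(\theta/2)-\gamma(\theta)\}/\tau}\pi(d\theta).$$
By (5), $\Theta/2\subset\Theta$ and $\gamma\ge0$,
$$\mathrm E_*I\le2^ke^{(2\varepsilon+\beta)/\tau}v,\qquad \mathrm E_*J\le e^{\beta/\tau}.$$

Fix $\theta'\in\Theta$. The map $\theta\mapsto\theta'/2+\theta/4$ sends $\Theta$ into itself, and convexity gives $G(\theta'/2+\theta/4)\le\{G(\theta')+G(\theta/2)\}/2$. Therefore
$$I\ge4^{-k}e^{-G(\theta')/(2\tau)}\int_\Theta e^{-G(\theta/2)/(2\tau)}d\theta .$$
Using $\gamma\ge0$, and then Jensen's inequality for $t\mapsto t^{-1/4}$, we get
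$$\int_\Theta e^{-G(\theta/2)/(2\tau)}d\theta\ge v\int_\Theta e^{-\{2G(\theta/2)-\gamma(\theta)\}/(4\tau)}\pi(d\theta)\ge vJ^{-1/4}.$$
Taking the supremum over $\theta'$ gives $e^{V/(2\tau)}\le4^k(I/v)J^{1/4}$. By Hölder's inequality,
$$\mathrm E_*e^{2V/(5\tau)}\le(4^k\mathrm E_*I/v)^{4/5}(\mathrm E_*J)^{1/5}\le\exp\Big\{\frac2{5\tau}\Big(2\tau k\log8+4\varepsilon+\frac52\beta\Big)\Big\}\le e^{2A_0/(5\tau)} .$$

*Consequences.* In both cases, Jensen's inequality gives $\mathrm E_*e^{(V-A_0)/(3\tau)}\le1$ and $\mathrm E_*V\le A_0$. Part (i) follows from Lemma 1.

Under the hypothesis of (ii), $P(V>A+t)\le\delta e^{-t/(3\tau)}$ for $t\ge0$. Thus $P(V>A)\le\delta$ and $\mathrm E_*(V-A)_+\le3\tau\delta$. Lemma 1 and the inequality $\hat q_A\le p_{\hat\theta}$ complete the proof. ∎

**Proof of Theorem 2.** Define
$$\Psi_\theta(y)=\log\int\exp\{\log p_\theta(x)-L\|x\|^2+2Lx^\top y\}\,dx .$$
Then $\log Z(\theta;y)=\Psi_\theta(y)-L\|y\|^2+\text{const}$. As a log-partition function, $\Psi$ is jointly convex in $(\theta,y)$. Moreover,
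$$\Psi_\theta(y)-2L\|y\|^2=\log\int\exp\Big\{\log p_\theta(x)-\frac L2\|x\|^2-\frac L2\|x-2y\|^2\Big\}dx .$$
By Assumption 1, the integrand is log-concave in $(x,y)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the left side is concave in $y$. In particular, $\Psi_\theta$ grows at most quadratically, and $F$ is finite and $P$-integrable.

Let $\bar\theta=(\theta+\theta_0)/2$. These convexity and concavity properties give, respectively,
$$\Psi_\theta(y)+\Psi_{\theta_0}(2y'-y)\ge2\Psi_{\bar\theta}(y'),$$
$$\Psi_{\theta_0}(y)+\Psi_{\theta_0}(2y'-y)\le2\Psi_{\theta_0}(y')+4L\|y-y'\|^2 .$$
Subtract the second inequality from the first. Set $y=x+\xi$ and $y'=x'+\xi$, and average over $\xi\sim\mathcal N\{0,I/(2L)\}$. This proves (3).

Let $Q$ have a bounded density with respect to $P$. Integrate (3) against an optimal coupling of $Q$ and $P$, in each of the two orders. Assumption 2 gives
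$$-\mathrm E_Qf-\tau\mathrm{KL}(Q\|P)\le-2\mathrm E_*\bar f+\beta,\qquad 2\mathrm E_Q\bar f-\tau\mathrm{KL}(Q\|P)\le\mathrm E_*f+\beta .$$
As in Bobkov and Götze (1999), take the supremum over $Q$ and use $\log\mathrm E_*e^\varphi=\sup_Q\{\mathrm E_Q\varphi-\mathrm{KL}(Q\|P)\}$. This yields $(\mathrm H_{\tau,\beta})$, and Theorem 1 applies. ∎

**Proof of Theorem 3.** Variables of one colour are conditionally independent given the others, which proves (4). Write $p_i$ and $p_i^0$ for the conditional laws at site $i$ under $\theta$ and $\theta_0$. Put
$$r_i=\log(p_i/p_i^0),\qquad \omega_i=\max|r_i|,\qquad a_i(x_{N(i)})=\sum_{x_i}(p_ip_i^0)^{1/2}.$$
The corresponding log ratio at the midpoint parameter is $\bar r_i=r_i/2-\log a_i$. Since $a_i$ is an average of $e^{r_i/2}$, we have $|\bar r_i|\le\omega_i$.

When only $x_i$ changes, $\log(p_\theta/p_{\theta_0})$ changes by the same amount as $r_i$, and likewise at the midpoint. By (4), both $\delta_if$ and $\delta_i\bar f$ are at most
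$$2\omega_i+\frac2\chi\sum_{j\in N(i)\cup\{i\}}\omega_j .$$
The adjacency matrix plus the identity has operator norm at most $\chi$. Hence $\sum_i(\delta_if)^2$ and $\sum_i(\delta_i\bar f)^2$ are at most $16\|\omega\|^2$. For $\varphi=-f$ and for $\varphi=2\bar f$, Assumption 3(c) then gives
$$\tau\log\mathrm E_*e^{(\varphi-\mathrm E_*\varphi)/\tau}\le\frac{32\sigma^2\|\omega\|^2}\tau=\frac{\eta^2\|\omega\|^2}{4\chi}.\tag{6}$$

On the other hand,
$$f-2\bar f=-\frac2\chi\sum_i\log a_i\ge\frac1\chi\sum_i\sum_{x_i}\Big(\sqrt{p_i}-\sqrt{p_i^0}\Big)^2\ge\frac\eta{4\chi}\sum_i\sum_{x_i}r_i^2 .$$
The last step uses $(\sqrt s-\sqrt t)^2\ge\min(s,t)\log^2(s/t)/4$. By Assumption 3(b), $\mathrm E_*(f-2\bar f)\ge\eta^2\|\omega\|^2/(4\chi)$. Together with (6), this gives both inequalities in $(\mathrm H_{\tau,0})$. ∎

**Proof of Theorem 4.** We use the standard bound for averaged projected stochastic subgradient descent (Nemirovski et al., 2009). For a convex function on a set of diameter $R$, with unbiased subgradients of second moment at most $B^2$, taking $n$ steps of size $R/(B\sqrt n)$ gives expected suboptimality at most $RB/\sqrt n$.

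(i) By Jensen's inequality, the mean of $T(X')-T(X)$ is a subgradient of $\ell$ at $\theta$. The first part of $\varepsilon$ therefore has mean at most $RB/\sqrt n$. The second part is at most $R\|\bar T-\mathrm E_*T\|$, whose mean obeys the same bound.

(ii) The law $p_\theta(\cdot|y)$ is $L$-strongly log-concave, and its log density has a gradient with polynomial Lipschitz constant. Its fourth moment is thus at most $\mathrm{poly}(d,k,\Lambda)(1+\|y\|^4)$. The function $T-T(0)$ grows at most quadratically. Hence $B$ is polynomial, and so is the second moment of $T(X')-\bar T$ when $Y\sim K(\cdot|x)$ and $X'\sim p_\theta(\cdot|Y)$.

The vector $T(X')-\bar T$ is an unbiased subgradient of $G(\cdot;x)$ at $\theta$. Integrating along the segment from $\hat\theta$ to $\theta$ gives
$$G(\theta;x)=\mathrm E\big[(\theta-\hat\theta)^\top\{T(X'')-\bar T\}\big],\qquad X''\sim p_{\hat\theta+s(\theta-\hat\theta)}(\cdot|Y),\quad s\sim\mathrm{Unif}[0,1].$$
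For a list, estimate the $M$ values by sample means. For $\mathcal C=\Theta$, run stochastic subgradient descent and estimate the value at its output. Markov's and Chebyshev's inequalities give the required accuracy with polynomially many draws.

Finally, a strongly log-concave law with Lipschitz log-gradient can be sampled to any total variation accuracy in time polynomial in the dimension, the condition number and the inverse accuracy, after its mode is located by gradient descent (Dwivedi et al., 2019). A union bound over the draws completes the proof. ∎

## Appendix B Proofs of the lower bounds

The data in Theorem 5 will lie mostly in a large number of separated wells. We connect the wells to the origin by lightly weighted arms. The following lemma shows that this gives a transport constant independent of the number of wells.

**Lemma 2.** *Glue finitely many copies of $[0,1]$ at $0$, and use the path metric. Choose arm $z$ with probability $\pi_z$, and then a uniform point on it. The resulting law $P_0$ satisfies $\mathrm T_2(4)$.*

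**Proof.** Let $Q$ have density $g_z$ with respect to $P_0$ on arm $z$, and put $e_z=\int_0^1|g_z-1|$. For $t>0$, define the upper quantiles
$$a_z(t)=\sup\Big\{v\in[0,1]:\int_v^1g_z\ge t\Big\},\qquad a^0(t)=(1-t)_+,$$
with $\sup\emptyset=0$. The two tail functions $\int_v^1g_z$ and $1-v$ differ by at most $e_z$. It follows that $|a_z-a^0|\le\min(e_z,1)$ and $\int_0^\infty|a_z-a^0|\le e_z$.

On each arm, match equal upper quantiles until one of the two masses is exhausted. Match the remaining masses arbitrarily through $0$, using $(v+v')^2\le2v^2+2v'^2$. On the unmatched part of an arm, one of the two quantile functions is zero. Therefore
$$W_2^2(Q,P_0)\le2\sum_z\pi_z\int_0^\infty(a_z-a^0)^2\le2\sum_z\pi_z\min(e_z,e_z^2).$$

We have $g\log g-g+1\ge\phi(|g-1|)$ for the convex function $\phi(t)=t^2/(2+2t)$. By Jensen's inequality,
$$\mathrm{KL}(Q\|P_0)\ge\sum_z\pi_z\phi(e_z)\ge\frac14\sum_z\pi_z\min(e_z,e_z^2).$$
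Thus $W_2^2(Q,P_0)\le8\,\mathrm{KL}(Q\|P_0)$. ∎

**Proof of Theorem 5.** In each of $k$ blocks, the wells carry one of two labels, and one label is exponentially more numerous. A good density must give less mass to each well of that label. Neither the estimator nor its evaluator can tell which label it is.

*Step 1: the model.* Let $D$ be a large integer, and set
$$d=kD,\qquad n_0=\lceil e^{D/40}\rceil,\qquad a=\log n_0\in[D/40,D/2],\qquad w=10^{-5}.$$
Greedy packing and Hoeffding's inequality give a set $\mathcal Z\subset\{\pm6\}^D$ of at least $e^{D/8}$ points with pairwise Hamming distances above $D/4$. The closed balls of radius $3\sqrt D$ around these points are disjoint.

Fix a smooth radial function $\zeta:\mathbb R^D\to[0,1]$ that equals $1$ on $\{\|x\|\le2\}$ and $0$ on $\{\|x\|\ge3\}$. Its gradient and Hessian can be bounded in norm by an absolute constant.

Draw $b$ uniformly from $\{0,1\}^k$. Independently in each block $r$, choose uniformly two disjoint subsets of $\mathcal Z$: one of $n_0^2$ centres with label $b_r$, and one of $n_0$ centres with label $1-b_r$. Call these centres *active*, and write $t_r(z)$ for the label of $z$. The instance $\mathcal I$ consists of $b$ and these labelled sets. Define
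$$\log p_\theta(x)=\sum_{r=1}^k\Big[-\frac{\|x_r\|^2}2+\sum_{z\text{ active in }r}\zeta\Big(\frac{x_r-z}{\sqrt D}\Big)\Big\{z^\top x_r-\frac{\|z\|^2}2-a\big(2-|\theta_r-t_r(z)|\big)\Big\}\Big].\tag{7}$$
This is affine in $\theta\in[0,1]^k$, since the labels are $0$ or $1$.

On the support of a bump, the expression in braces lies in $[-D,36D]$, and its gradient has norm $6\sqrt D$. Hence $\|\nabla^2\log p_\theta\|_{\mathrm{op}}\le L_0$ for an absolute constant $L_0$. A query reveals at most the status (inactive, label $0$ or label $1$) of one point of $\mathcal Z$ in each block.

*Step 2: the data.* Let $\psi$ be the standard Gaussian density on $\mathbb R^D$ conditioned on $\{\|\xi\|\le2\sqrt D\}$, an event of probability at least $3/4$. Independently in each block, draw

- a fair bit $t_r$, and a uniform active centre $z_r$ with label $t_r$;
- $s_r=\min(1,v_r/w)$, where $v_r$ is uniform on $[0,1]$;
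- $\xi_r\sim\psi$.

Let $P$ be the law of $X=(s_rz_r+\xi_r)_{r\le k}$. The vector $s_rz_r$ is a $(6\sqrt D/w)$-Lipschitz image of the law in Lemma 2. The law $\psi$ satisfies $\mathrm T_2(1)$, and addition is $\sqrt2$-Lipschitz. By the facts in Section 4.2, $P$ satisfies $\mathrm T_2(288D/w^2)$.

*Step 3: the risk of $p_b$.* Let $S=\{r:s_r=1\}$, and let $d_S$ be Hamming distance restricted to $S$. Put
$$h=-\sum_r\log\psi(\xi_r)+a\{2|S|-d_S(t,b)\}.$$
Given $s$, $t$ and $(z_r)_{r\notin S}$, the conditional density of $X$ at the sampled point is $e^{-h}$, because the balls are disjoint.

Each block of $p_b$ is at most
$$e^{-\|x_r\|^2/2}+\sum_zn_0^{-(2-|b_r-t_r(z)|)}e^{-\|x_r-z\|^2/2},$$
so its integral is at most $3(2\pi)^{D/2}$. For $r\in S$, the bump at $z_r$ equals one. The normalized log loss of that block therefore exceeds its contribution to $h$ by at most $\log3+\log(4/3)=\log4$. For $r\notin S$, we have $\|X_r\|\le8\sqrt D$, so the block's term in (7) is at least $-33D$. The excess is then at most $33D+\log4$. Consequently,
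$$\mathcal R(p_b)\le\mathrm Eh+k(33wD+\log4).\tag{8}$$

*Step 4: the evaluator does not see $b$.* Give the estimator the latent variables of its $N$ samples. Let $H$ consist of these variables and its random coins.

Fix $(s,t)$. Draw two test points with these values of $(s,t)$, independently given $\mathcal I$. Run the evaluator on each with independent coins. For $i=1,2$, let $U_i$ be its output minus $\sum_r\log\psi(\xi_r)$ at the $i$th test point.

Compare this with an *ideal experiment* in which all training and test centres are independent and uniform on $\mathcal Z$. Training queries are answered as if only the training centres were active. Each test run is answered as if only the training centres and its own centres were active. Coincident centres are resolved by any fixed rule. This experiment does not depend on $b$, and in it $U_1,U_2$ are i.i.d. given $H$.

For each fixed $(b,s,t)$, the real and ideal laws of $(H,U_1,U_2)$ are within total variation distance
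$$\delta_0=C'k\big(N^2/n_0+Nn_0^2/|\mathcal Z|\big),$$
where $C'$ is absolute. To see this, note that in either experiment the sampled centres within each block are distinct, except with probability $k(N+2)^2/n_0$. Given the labels and distinctness, they are uniform, so they can be coupled to agree. The other active centres are then uniform among the remaining points of $\mathcal Z$, independently of the ideal runs.

The ideal runs examine at most $3N$ points per block. In the ideal experiment, each test centre is also independent of the runs that treat it as inactive. By a union bound, the probability that some run examines an active centre that it treats as inactive is $O(kNn_0^2/|\mathcal Z|)$. Otherwise the real and ideal runs coincide, which proves the claim. If $k,N\le e^{D/200}$, then $\delta_0\to0$ uniformly as $D\to\infty$.

Let $m_H(s,t)$ be the smallest median of $U_1$ given $H$ in the ideal experiment. Let $\pi_H\ge1/2$ be the ideal conditional probability that $U_1\le m_H$. In the real experiment, $U_1,U_2$ are i.i.d. given $(\mathcal I,H)$. Hence, for fixed $(b,s,t)$,
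$$\mathrm E\big[\{\Pr(U_1\le m_H\mid\mathcal I,H)-\pi_H\}^2\big]=\mathrm E\prod_{i=1}^2\big(1\{U_i\le m_H\}-\pi_H\big)\le2\delta_0,$$
because the product has mean zero in the ideal experiment. The same argument applies to the event $U_1\ge m_H$.

Call $(s,t)$ *typical* for $(\mathcal I,H)$ if both events have real conditional probability at least $2/5$. By Chebyshev's inequality, for each fixed $(b,s,t)$ this fails with probability at most $400\delta_0$.

*Step 5: the risk of $q$.* Fix $(\mathcal I,H)$ and any $q$ computed by the evaluator. Put
$$U=\log q(X)-\sum_r\log\psi(\xi_r),\qquad \Xi=\log\frac{q(X)}{\int q}+h=U-\log\int q+a\{2|S|-d_S(t,b)\}.$$
Step 3 gives $\mathrm E(e^\Xi\mid s,t)\le1$. In particular, $\mathrm E\,\Xi_+\le1$, and
$$\mathcal R(q)-\mathrm Eh=-\mathrm E\,\Xi\ge\mathrm E\,\Xi_--1 .$$

If $(s,t)$ is typical, each of the events $U\le m_H(s,t)+1$ and $U\ge m_H(s,t)-1$ has conditional probability at least $3/10$. If $(s,b)$ is typical, the bound $\mathrm E(e^\Xi\mid s,t=b)\le1$ therefore forces
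$$m_H(s,b)-\log\int q+2a|S|\le1+\log(10/3).$$

Let $E$ be the set of $(s,t)$ such that $(s,t)$ and $(s,b)$ are both typical and $m_H(s,t)\le m_H(s,b)$. For $(s,t)\in E$, with conditional probability at least $3/10$,
$$\Xi\le2+\log(10/3)-a\,d_S(t,b).$$
Thus $\mathrm E(\Xi_-\mid s,t)\ge0.3\,a\,d_S(t,b)-1$ on $E$. It follows that
$$\mathcal R(q)\ge\mathrm Eh+0.3\,a\,\Gamma-2,\qquad\text{where }\Gamma=\mathrm E_{s,t}\{d_S(t,b)1_E\}.\tag{9}$$
The quantity $\Gamma$ depends only on $(\mathcal I,H)$, and $0\le\Gamma\le k/2$.

*Step 6: averaging.* Under the ideal law, $t$ and $b$ are independent, uniform and independent of $(H,s)$. Exchanging them shows that
$$\mathrm E\big[d_S(t,b)1\{m_H(s,t)\le m_H(s,b)\}\big]\ge\tfrac12\mathrm E\,d_S(t,b)=(1-w)k/4 .$$
Passing to the real law and discarding atypical pairs costs at most $801k\delta_0$. For large $D$, we obtain $\mathrm E\Gamma\ge k/5$. Since $\Gamma\le k/2$, this gives $\Pr(\Gamma\ge k/10)\ge1/4$. The same probability bound holds for some fixed instance $\mathcal I$.

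On the event $\Gamma\ge k/10$, inequalities (8) and (9) give, for large $D$,
$$\mathcal R(q)-\mathcal R(p_b)\ge k\big(0.03\,D/40-33wD-4\big)\ge kD/5000 .$$
Rescaling $x$ changes neither the regret nor the product $L\sigma^2$. Taking $D=\lfloor w^2L\sigma^2/(288L_0)\rfloor$ proves the theorem. ∎

**Proof of Proposition 1.** (i) Take $\mathcal Z$ and $\zeta$ as above, with $D=d$. Draw $z\in\mathcal Z$ and $b\in\{0,1\}$ uniformly, and set
$$\log p_\theta(x)=-\frac{\|x\|^2}2+\zeta\Big(\frac{x-z}{\sqrt d}\Big)\Big\{z^\top x-\frac{\|z\|^2}2+d|\theta-b|\Big\}.$$
The Hessian is bounded as in Step 1. We have
$$Z(b)\le2(2\pi)^{d/2},\qquad Z(\theta)\ge\tfrac34(2\pi)^{d/2}e^{d|\theta-b|}.$$
The support of the bump has $P$-probability at most $1/9$, by Markov's inequality. Hence $\mathcal R(p_\theta)-\mathcal R(p_b)\ge(8/9)d|\theta-b|-1$.

Run the rule with the bump removed. Its queries and output are then independent of $(z,b)$, so its output is at distance at least $1/2$ from $b$ with probability at least $1/2$. The real run is identical unless a query meets the bump, which has probability at most $Ne^{-d/8}$. Averaging gives a fixed $(z,b)$ with the stated property.

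(ii) For some $c>0$, it is NP-hard to decide whether a cubic graph with $d$ vertices has maximum cut at least $t+cd$ or at most $t$ (Berman and Karpinski, 1999). We may assume $3d/4\le t\le3d/2$. Put $J=4/c$, and define
$$\log p_1(x)=J\{\mathrm{cut}(x)-3d/4\},\qquad \log p_2(x)=\lambda\sum_ix_i,$$
where $d\log(2\cosh\lambda)=J(t+cd/2-3d/4)$. Both $J$ and $\lambda$ are bounded.

Both log densities have mean zero under $P$, so each risk equals the log normalizing constant. The difference $\mathcal R(p_1)-\mathcal R(p_2)$ is at least $2d$ in the first case, and at most $-(2-\log2)d$ in the second. A sufficiently accurate rational approximation of $\lambda$ keeps both gaps above $d$. A selection with regret at most $d$ therefore decides the instance. ∎
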